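\documentclass[10pt,leqno]{article}
\usepackage{amsthm,amsmath,amssymb}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cA}{\mathcal A}
\newcommand{\cX}{\mathcal X}
\newcommand{\head}[1]{\par\smallskip\noindent\textbf{#1}.\ }

\begin{document}

\title{Minimax Linear Discriminant Analysis with High-dimensional Mixed Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many classification problems involve a large number $p$ of continuous variables and a large number $d$ of binary ones. In the semiparametric location model, the continuous variables are Gaussian within each cell formed by the binary variables. The known bound on the misclassification rate in this model, due to Jiang, Leng, Wang, Yang and Yu, holds on a small Hamming ball of cells. We show that its conditions force each mean and covariance to be asymptotically the same in all cells. We then construct a classifier that learns which binary variables define a neighbourhood, and that recalibrates its threshold. Its error is controlled in all $2^d$ cells at once, without irrepresentable conditions, and the parameters may change by a constant amount between cells. Under the earlier conditions and with bounded signal strength, the term $s\sqrt{\log(p+d)/n}$ becomes $s\log(ep/s)/n$ and the factor $M^2e^M$ is replaced by its square root, where $s$ and $M$ are the sparsities of the direction and the intercept. Matching lower bounds give the minimax rate in this regime and, for nearly uniform cell probabilities, for every smoothness profile of the parameters.
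\end{abstract}

\section{Introduction}

Suppose that an observation must be assigned to one of two classes on the basis of many continuous and many binary measurements. The binary measurements can do more than shift the odds of the classes. They can change how the continuous ones should be read, as in the following situations.
\begin{itemize}
\item In a medical record, the meaning of a laboratory value may depend on whether the patient takes a certain drug, which is one of hundreds of recorded indicators.
\item In a genomic study, an expression signature may predict the outcome only in tumours that carry a particular combination of mutations.
\end{itemize}
A small example, adapted from \cite{JLWYY}, shows the difficulty. Let the classes be equally likely and let $U$ be uniform on $\{0,1\}^d$ in both. Given $U$, let $Z\sim N(2U_1-1,1)$ in class 1 and $Z\sim N(1-2U_1,1)$ in class 2. The problem is easy if one knows that only $U_1$ matters. For large $d$, however, the Hamming distance is dominated by the other coordinates, and the existing bound for Hamming kernel smoothing does not tend to zero. The classifier of this paper is within $O(\log d/n)$ of the Bayes risk in every cell.

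\head{The setup}
We observe $n$ independent copies of $(Z,U,L)$, where $Z\in\mathbb R^p$, $U\in Q=\{0,1\}^d$ and $L\in\{1,2\}$. Put $\pi_\ell=P(L=\ell)$ and let $p_\ell$ be the law of $U$ in class $\ell$. Points of $Q$ are called cells. A \emph{cylinder of order $k$} is a set of cells obtained by fixing $k$ coordinates. We write
\[
H(s,p)=s\log(ep/s),\qquad H_k=H(k\vee1,d),\qquad \sigma(x)=1/(1+e^{-x}).
\]

\head{The semiparametric location model}
Following \cite{JLWYY}, assume that $Z\sim N(\mu_\ell(u),\Sigma(u))$ given $U=u$ and $L=\ell$, and that $P(L=1\mid U=u)=\sigma(\eta(u))$. Here $\eta$ belongs to the set $\cG_M$ of affine functions with at most $M$ nonzero slopes, $1\le M\le d$. Let
\[
\delta=\mu_1-\mu_2,\qquad \beta=\Sigma^{-1}\delta,\qquad \Delta=(\delta^\top\beta)^{1/2},
\]
all functions of $u$. The Bayes rule chooses class 1 when $\beta(u)^\top[Z-\{\mu_1(u)+\mu_2(u)\}/2]+\eta(u)>0$. Let $R_u(2|1)$ and $R_u(1|2)$ be its error probabilities in cell $u$ for classes 1 and 2. Let $\hat R_u(2|1)$ and $\hat R_u(1|2)$ be those of a trained classifier, given the sample. We study two losses. The first is the loss $|\hat R_u-R_u|$ of \cite{JLWYY}, where
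\[
R_u=\pi_1R_u(2|1)+\pi_2R_u(1|2)
\]
and $\hat R_u$ is defined likewise. The second is the excess error probability given $U=u$,
\[
\cE_u=\sigma(\eta(u))\{\hat R_u(2|1)-R_u(2|1)\}+\sigma(-\eta(u))\{\hat R_u(1|2)-R_u(1|2)\}.
\]
The average of $\cE_U$ is the usual excess risk.

The main result of \cite[Theorem 3.6]{JLWYY} concerns a Hamming ball $B_v(r)$ on which $\beta(u)$ is $s$-sparse. It states that their classifier satisfies
\begin{equation}\label{old}
\begin{split}
\sup_{u\in B_v(r)}|\hat R_u-R_u|=O_p\bigg\{&\Big(s+\sup_{u\in B_v(r)}|\beta(u)|_1\Big)M_r\Big(\sqrt{\frac{\log(p+d)}n}+\kappa(h)\Big)\\
&+M^2e^M\sqrt{\frac{\log d}n}\bigg\}.
\end{split}
\end{equation}
Here $\kappa(h)$ is the bias of a Hamming kernel with bandwidth $h$, and $M_r$ is the largest $\ell_\infty$ operator norm of the inverse of the active block of $\Sigma(u)$. The underlying estimation results need $r=O(\log_d(p+d))$ and two irrepresentable conditions.

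\head{Estimation}
We average over cylinders, and choose the coordinates that define them by pairwise comparisons on fresh data. A convex program turns the smoothed moments into a sparse direction for each cell. We then estimate the two means and the variance again along that direction, in order to place the threshold. The intercept comes from a sparse logistic fit.

\head{Our contributions}
Theorem \ref{main} bounds both losses over the whole cube, for arbitrary functions $\mu_1,\mu_2$ and any uniformly well-conditioned $\Sigma$. It has two main consequences.

First, under the conditions behind \eqref{old}, without the irrepresentable ones, and for bounded $\Delta$, it gives
\begin{equation}\label{new}
|\hat R_u-R_u|\le C\bigg\{\frac{s\log(ep/s)}n+s\kappa(h)+Me^{M/2}\sqrt{\frac{\log(ed/M)}n}\bigg\}
\end{equation}
simultaneously in all cells where $\beta(u)$ is $s$-sparse. The admissible sparsity thus grows from $o(\sqrt{n/\log(p+d)})$ to $o(n/\log p)$. Corollary \ref{cor} also covers unbounded $\Delta$, and Theorem \ref{lower}(ii) gives the minimax rate in this regime.

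Second, it covers parameters that really vary with the cell, which \eqref{old} cannot do (Proposition \ref{rigid}). Suppose that fixing $k$ suitable, unknown coordinates reduces the oscillation of the parameters to $w_k$. For nearly uniform cell probabilities and bounded $\Delta$, Theorem \ref{lower}(i) shows that the minimax rate of $\max_u\cE_u$ is
\begin{equation}\label{rate}
\min_k\bigg\{w_k^2+\frac{2^k\{s\log(ep/s)+H_k\}}n\bigg\}+\frac{M^2\log(ed/M)}n,
\end{equation}
for every sequence $(w_k)$. It also gives the minimax rate of $\max_u|\hat R_u-R_u|$. One classifier attains all these rates without knowing $(w_k)$ or the law of $U$.

\head{Prior work}
The location model is due to \cite{OT} and was brought to discriminant analysis by \cite{Krz}. Kernels for binary data go back to \cite{AA}. In fixed dimension, data-driven bandwidths can remove irrelevant categorical variables \cite{HLR,Selk}. When both $p$ and $d$ diverge, \eqref{old} is the best bound that we know of for this model, and we know of no lower bound.

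Without binary variables, sparse directions were estimated directly in \cite{CL}. The minimax excess risk $s\log p/n$ was found in \cite{CZ}, together with the fact that the excess risk is quadratic in the estimation error. Parameters that vary with a continuous index of fixed dimension are treated in \cite{JCL,BL}, and sparse logistic classification in \cite{AG}. For regression on the cube, \cite{Biau} obtains minimax rates for integrated squared error under the uniform design, and reviews uniform estimation of low-degree polynomials. In the upper bound there, selecting $k$ coordinates adds a term $\log\binom dk/n$. For the worst cell, \eqref{rate} shows that the cost of selection is multiplied by $2^k$.

We borrow several tools. Our selection criterion has the form of the Goldenshluger--Lepski rule \cite{GL,Lep}, and comparing two candidates on a set that they define is an idea of \cite{Yat}. The convex program combines the residual of \cite{CL} with an unsquared penalty as in \cite{BCW,PJ}. The logistic fit is analyzed by self-concordance \cite{Bach}.

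\head{Content of the paper}
Section 2 explains the limits of the Hamming kernel and defines the classifier. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. The proofs are in the Appendix.

\section{Semiparametric Location Model: Estimation}

\subsection{What the Hamming kernel can smooth}

For $m:Q\to\mathbb R$, let $\|m\|_\infty=\max_u|m(u)|$. With $N_u=|U-u|_1$, the bias of the Hamming kernel is
\[
\kappa_m(h)=\max_u\left|\frac{E[\{m(U)-m(u)\}e^{-N_u/(dh)}]}{Ee^{-N_u/(dh)}}\right|.
\]

\begin{proposition}\label{rigid}
Suppose that $E(N_u-EN_u)^j\le C_1\,j!\,d^{j/2}$ for all $u$ and all even $j\ge2$, and that $dh^2\ge8$. Put $\chi=4\{C_1/(dh^2)\}^{1/2}$. Then every function $m$ satisfies
\[
(1-\chi)\|m-Em(U)\|_\infty\le\kappa_m(h)\le(1+\chi)\|m-Em(U)\|_\infty .
\]
\end{proposition}

The moment bound is a weaker form of Condition (C1) of \cite{JLWYY}, and their Condition (C2) implies $dh^2\to\infty$. The quantity $\kappa(h)$ in \eqref{old} is a bound on $\kappa_m(h)$ for a list of conditional moments $m$, with $U$ drawn from the relevant class. The list includes the entries of $\mu_1$, $\mu_2$ and $\Sigma+\mu_1\mu_1^\top$. Hence \eqref{old} tends to zero only if each of these entries is asymptotically constant on the whole cube.

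\subsection{Smoothing over cylinders}

Fix a class $\ell$ and a response $Y=Y(Z,U)$ in a Euclidean space. The space carries a norm $\|y\|=\max_{\lambda\in\cL}\langle\lambda,y\rangle$, with $\cL$ compact and symmetric. We estimate $m(u)=E(Y\mid U=u,L=\ell)$ from the class-$\ell$ observations in two disjoint blocks of size $\lfloor n/6\rfloor$. The method takes two numbers $K>0$ and $V\ge1$. Empty averages are zero, and ties are broken by fixed rules.

For $J\subseteq\{1,\dots,d\}$, let $f_J(u)$ be the average of those $Y_i$ in the first block for which $U_i$ agrees with $u$ on $J$. For two sets $J,J'$ put
\[
D_{JJ'}=\max_u\|f_J(u)-f_{J'}(u)\|,\qquad G_{JJ'}=\{u:\|f_J(u)-f_{J'}(u)\|\ge D_{JJ'}/3\}.
\]
Let $N_{JJ'}$ be the number of class-$\ell$ observations in the second block with $U_i\in G_{JJ'}$. For $J\ne J'$, choose $\lambda_{JJ'}(u)=-\lambda_{J'J}(u)\in\cL$ attaining the norm of $f_J(u)-f_{J'}(u)$. Let $T_{JJ'}$ be the average of
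\[
\langle\lambda_{JJ'}(U_i),\,f_J(U_i)-Y_i\rangle
\]
over these $N_{JJ'}$ observations, and let $T_{JJ}=0$. With $B(x,N)=2K(\sqrt{x/N}+x/N)$ and $B(x,0)=\infty$, define
\begin{align*}
\tau_k&=K\sqrt{2^kV/n}+\max_{|J|,|J'|\le k}B(10H_k,N_{JJ'}),\\
\Gamma(J)&=\tau_{|J|}+\max_{J'}\big(T_{JJ'}-\tau_{|J'|}\big)_+ .
\end{align*}
The \emph{cylinder smoother} is $\hat m=f_{\hat J}$, where $\hat J$ minimizes $\Gamma$.

\subsection{Estimation of $\beta(u)$, $\eta(u)$ and the threshold}

Fix $1\le s\le p$. Let $\mathbb S$ be the set of unit vectors in $\mathbb R^p$ with at most $s$ nonzero entries. For a vector $x$ and a matrix $X$, put
\[
|x|_{(s)}=\max_{a\in\mathbb S}a^\top x,\qquad \|X\|_{(s)}=\max_{a,a'\in\mathbb S}a^\top Xa'.
\]
The classifier uses $s$, $M$ and the constant $\Lambda$ of Condition (A1) below. Split the sample into six blocks of size $\lfloor n/6\rfloor$. Every smoother is run with $K=C_0\Lambda$, where $C_0$ is a large absolute constant.

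\head{Step 1}
On blocks 1 and 2, smooth $Z$ in each class in the norm $|\cdot|_{(s)}$, to obtain $\hat\mu_1,\hat\mu_2$ and $\hat\delta=\hat\mu_1-\hat\mu_2$. On blocks 3 and 4, smooth $\{Z-\hat\mu_1(U)\}\{Z-\hat\mu_1(U)\}^\top$ in class 1 in the norm $\|\cdot\|_{(s)}$, to obtain $\hat\Sigma$. Take $V=7H(s,p)$.

\head{Step 2}
Solve the convex program
\begin{equation}\label{program}
\hat\beta(u)\in\argmin_{b\in\mathbb R^p}\Big\{s^{-1/2}|b|_1+5\Lambda\,|\hat\Sigma(u)b-\hat\delta(u)|_{(s)}\Big\}.
\end{equation}
Keep the $s$ entries of largest magnitude and normalize, to obtain $a(u)\in\mathbb S$. If $\hat\beta(u)=0$, take the first basis vector $e_1$. Let $\cA=\{a(u):u\in Q\}$.

\head{Step 3}
On blocks 5 and 6, smooth $(a^\top Z)_{a\in\cA}$ in each class and $([a^\top\{Z-\hat\mu_1(U)\}]^2)_{a\in\cA}$ in class 1. Use the maximum norm and $V=1+\log|\cA|$. Let $\hat m_1(u)$, $\hat m_2(u)$ and $\hat v(u)$ be the coordinates with index $a(u)$ of the three outputs at $u$.

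\head{Step 4}
Let $\hat\eta$ minimize
\[
L_n(g)=\frac1n\sum_{i=1}^n\big[\log(1+e^{g(U_i)})-I(L_i=1)g(U_i)\big]
\]
over $\cG_M$, with $\hat\eta=0$ if there is no minimizer. Assign $(Z,u)$ to class 1 if and only if
\begin{equation}\label{rule}
\{\hat m_1(u)-\hat m_2(u)\}\Big[a(u)^\top Z-\frac{\hat m_1(u)+\hat m_2(u)}2\Big]+\hat v(u)\hat\eta(u)>0 .
\end{equation}

Step 3 is needed because the Bayes rule does not in general minimize $\hat R_u$. An error in the threshold therefore enters $|\hat R_u-R_u|$ at first order. After Step 3, the errors of Steps 1 and 2 enter only through their squares.

\section{Theoretical Results}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\Lambda$ and may change from line to line. All bounds hold for finite $n$, $p$ and $d$.

\subsection{Concentration inequalities}

We use the following conditions.
\begin{itemize}
\item[(A1).] $\pi_1,\pi_2\ge1/\Lambda$, and the eigenvalues of every $\Sigma(u)$ lie in $[1/\Lambda,\Lambda]$.
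\item[(A2).] The numbers $q_0=1$ and $q_1,\dots,q_d\ge0$ have the following property. For each $k$ and $\ell$ there are a product probability measure $\nu$ on $Q$ and a number $\gamma\in[0,1]$ such that $p_\ell(\cC)\ge\gamma\nu(\cC)$ for all cylinders $\cC$ of order at most $2k$, and $\gamma\nu(\cC)\ge q_k$ for all cylinders of order at most $k$.
\end{itemize}
Condition (A2) only defines notation, since every law satisfies it with $q_k=0$ for $k\ge1$. It implies $q_k\le2^{-k}$. We describe the dependence on the cell by
\begin{align*}
\operatorname{dist}(u,u')&=\max\Big\{\max_\ell|\mu_\ell(u)-\mu_\ell(u')|_{(s)},\ \|\Sigma(u)-\Sigma(u')\|_{(s)}\Big\},\\
\omega_k&=\min_{|J|=k}\ \max_{u_J=u'_J}\operatorname{dist}(u,u').
\end{align*}
Every location model has such a \emph{smoothness profile} $\omega_0\ge\dots\ge\omega_d=0$. For a single function $m$, define $\omega_k(m)$ in the same way from $\|m(u)-m(u')\|$.

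\head{Example 1. Independent variables and latent classes}
If the coordinates of $U$ are independent within each class, with success probabilities in $[b,1-b]$, one may take $q_k=b^k$. If each $p_\ell$ is a mixture with one such component of weight at least $\gamma$, one may take $q_k=\gamma b^k$ for $k\ge1$.

\head{Example 2. Dependent variables}
Suppose that, in each class, every coordinate has conditional success probability in $[b,1-b]$ given the preceding ones. A cylinder of order $j$ then has probability at least $b^j$. The uniform $\nu$ gives $q_k=(2b^2)^k$.

\head{Example 3. Weighted Lipschitz parameters}
If $\operatorname{dist}(u,u')\le\sum_jc_j|u_j-u'_j|$, then $\omega_k$ is at most the sum of all but the $k$ largest weights $c_j$.

\smallskip
Two functions of $k$ coordinates each involve up to $2k$ coordinates together. One might therefore expect their largest disagreement to be visible only on a fraction $4^{-k}$ of the cube. The next lemma shows that a third of it is visible on a much larger set. It is a quantitative form of the folklore fact that two such functions, if different, differ on a fraction at least $2^{-k}$.

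\begin{lemma}\label{three}
Assume (A2). Let $f$ and $g$ map $Q$ to a normed space, each depending on at most $k$ coordinates. Then the set $G=\{u:\|f(u)-g(u)\|\ge\frac13\max_{u'}\|f(u')-g(u')\|\}$ has $p_\ell(G)\ge q_k/3$ for $\ell=1,2$.
\end{lemma}

\begin{theorem}\label{smooth}
Assume (A1) and (A2). Suppose that $\cL$ has a subset $\cL_0$ of size at most $e^V$ with $\|y\|\le2\max_{\lambda\in\cL_0}\langle\lambda,y\rangle$ for all $y$, and that
\begin{equation}\label{subexp}
E\big[\exp\{|\langle\lambda,Y-m(u)\rangle|/K\}\mid U=u,L=\ell\big]\le2\qquad(\lambda\in\cL,\ u\in Q).
\end{equation}
Fix $k$ with $V+H_k\le c\,nq_k$. With probability at least $1-1/(100d)$,
\[
\max_u\|\hat m(u)-m(u)\|+K\sqrt{\frac{2^{|\hat J|}V}n}\le C\bigg\{\omega_k(m)+K\sqrt{\frac{V+H_k}{nq_k}}\bigg\}.
\]
\end{theorem}

The second term on the left will limit the number of directions in Step 3. Our rates are expressed through
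\begin{align*}
\epsilon^2&=\min_k\bigg\{\omega_k^2+\frac{H(s,p)+H_k+\log(1/q_k)}{nq_k}\bigg\},\\
\zeta^2&=\min_k\bigg\{\omega_k^2+\frac{H_k+\log(1/q_k)}{nq_k}\bigg\},
\end{align*}
where $k$ ranges over the indices with $q_k>0$. Thus $\zeta\le\epsilon$.

\subsection{Consistency of $\hat\beta(u)$}

We start with a deterministic property of \eqref{program} in one cell.

\begin{proposition}\label{convex}
Let $\Sigma\succeq I/\Lambda$ and let $\beta=\Sigma^{-1}\delta$ be $s$-sparse. Suppose that $\|\hat\Sigma-\Sigma\|_{(s)}\le t$ and $|\hat\delta-\delta|_{(s)}\le t$, where $t\le1/(20\Lambda)$. Then every solution of \eqref{program} satisfies $|\hat\beta-\beta|_2\le40\Lambda t(1+|\beta|_2)$.
\end{proposition}

The program does not involve $t$, so the smoothing bias need not be known. The results below hold on
\[
\cU=\{u\in Q:\ |\beta(u)|_0\le s,\ \Delta(u)\ge1/\Lambda\}.
\]
This set may be the whole cube, and the support of $\beta(u)$ may vary over it.

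\begin{theorem}\label{beta}
Assume (A1), (A2) and $\epsilon\le c$. With probability at least $1-3/(100d)$:
\begin{itemize}
\item[(i)] $|\hat\mu_\ell(u)-\mu_\ell(u)|_{(s)}\le C\epsilon$ and $\|\hat\Sigma(u)-\Sigma(u)\|_{(s)}\le C\epsilon$ for all $\ell$ and $u$;
\item[(ii)] each of the three sets $\hat J$ selected in Step 1 satisfies $2^{|\hat J|}H(s,p)\le Cn\epsilon^2$;
\item[(iii)] $|\hat\beta(u)-\beta(u)|_2\le C\epsilon|\beta(u)|_2$ for all $u\in\cU$.
\end{itemize}
\end{theorem}

\subsection{Consistency of $\hat\eta(u)$}

The accuracy of the intercept depends on a restricted Fisher information.
\begin{itemize}
\item[(A3).] For some $\phi\in(0,1]$ and all $g\in\cG_{2M}$, we have $E[\sigma'(\eta(U))g(U)^2]\ge\phi\|g\|_\infty^2/M$.
\end{itemize}
The number $\phi$ may tend to zero. Put
\[
\xi=M\sqrt{\frac{\log(ed/M)}{n\phi}}.
\]

\begin{theorem}\label{eta}
If (A3) holds and $\xi\le c$, then $\|\hat\eta-\eta\|_\infty\le C\xi$ with probability at least $1-1/(100d)$.
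\end{theorem}

\subsection{Misclassification rate}

Let $\rho(u)=1+\min\{\Delta(u),|\eta(u)|^{1/2}\}$. This is bounded as soon as one of $\Delta$ and $\eta$ is bounded.

\begin{theorem}\label{main}
Assume (A1)--(A3). With probability at least $1-1/(10d)$, the classifier \eqref{rule} satisfies, for all $u\in\cU$,
\[
|\hat R_u-R_u|\le C\{\rho(u)(\epsilon^2+\zeta)+\xi\},\qquad \cE_u\le C(\epsilon^2+\xi^2).
\]
The first bound also holds for each of the two class-wise error probabilities.
\end{theorem}

In the example of the Introduction, $\omega_1=0$ and $q_1=1/2$, so $\max_u\cE_u\le C\log(ed)/n$. More generally, let $q_k\ge c2^{-k}$ and $\omega_k\le2^{-\theta k}$ for a fixed $\theta>0$. Then $\epsilon^2$ is at most of order $[\{H(s,p)+\log n\log(ed)\}/n]^{2\theta/(2\theta+1)}$. The setting of \eqref{old} corresponds to the single choice $k=0$.

\begin{corollary}\label{cor}
Assume (A1) and the following.
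\begin{itemize}
\item[(a)] In both classes, the hypotheses of Proposition \ref{rigid} hold with $\chi\le1/2$.
\item[(b)] The entries of $\mu_1(u)$ are bounded, and the eigenvalues of $\operatorname{Var}(U)$ are bounded away from zero.
\item[(c)] $\|\eta\|_\infty\le M+C_2$.
\end{itemize}
With probability at least $1-1/(10d)$, for all $u\in\cU$,
\begin{align*}
|\hat R_u-R_u|&\le C\rho(u)\Big\{\frac{s\log(ep/s)}n+s\kappa(h)\Big\}+CMe^{M/2}\sqrt{\frac{\log(ed/M)}n},\\
\cE_u&\le C\Big\{\frac{s\log(ep/s)}n+s^2\kappa(h)^2+\frac{M^2e^M\log(ed/M)}n\Big\}.
\end{align*}
Here $C$ also depends on the constants in (b) and (c).
\end{corollary}

These assumptions are among those of \cite{JLWYY}, read as their proofs use them. In particular, their bias is taken in absolute value, and their separation condition (C7) is taken to hold in each cell considered. Assumption (c) is the lower bound of order $e^{-M}$ on the logistic weights that enters the proof of their Theorem 3.5.

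The factor $\rho(u)$ matters only if both $\Delta(u)$ and $|\eta(u)|$ diverge. It is at most a multiple of $1+|\beta(u)|_1$. The latter factor appears in the bound for $\hat\beta$ in \cite[Theorem 3.4]{JLWYY}, although it is not carried into \eqref{old}. We show at the end of the Appendix that $\rho(u)$ cannot be removed.

\subsection{Lower bounds}

Consider the models that satisfy (A1), have $\eta\in\cG_M$ and $\cU=Q$, and have $\Delta(u)\le\Lambda$ for all $u$. We define two subclasses.
\begin{itemize}
\item For $w_0\ge\dots\ge w_d=0$, the class $\Theta(w)$ requires $\omega_k\le w_k$ for all $k$, and $p_\ell(u)\ge2^{-d}/\Lambda$ for all $\ell$ and $u$.
\item The class $\Theta_0(\kappa,\phi)$ requires (A3), and that each entry of $\mu_1$, $\mu_2$ and $\Sigma$ oscillates by at most $\kappa$ over $Q$. By Proposition \ref{rigid}, this is the kind of smoothness assumed in \eqref{old}.
\end{itemize}
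We say that a loss has \emph{minimax rate} $r$ over a class if two statements hold. Under every model of the class, the loss of \eqref{rule} is at most $C(r\wedge1)$ with probability at least $0.9$. For every classifier, there is a model of the class under which the loss is at least $c(r\wedge1)$ with probability at least $0.15$.

\begin{theorem}\label{lower}
Let $2\le s\le p$, $4\le M\le d$ and $\Lambda\ge e^{10}$.
\begin{itemize}
\item[(i)] Put $\bar\xi^2=M^2\log(ed/M)/n$ and
\[
\bar\epsilon^2=\min_k\Big\{w_k^2+\frac{2^k\{H(s,p)+H_k\}}n\Big\},\qquad
\bar\zeta^2=\min_k\Big\{w_k^2+\frac{2^kH_k}n\Big\}.
\]
Over $\Theta(w)$, the minimax rate of $\max_u|\hat R_u-R_u|$ is $\bar\epsilon^2+\bar\zeta+\bar\xi$, and that of $\max_u\cE_u$ is $\bar\epsilon^2+\bar\xi^2$.
\item[(ii)] Let $n\le2^d$ and let $\phi$ be at most a small absolute constant. Over $\Theta_0(\kappa,\phi)$, the minimax rates of the same two losses are
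\[
\frac{H(s,p)}n+s\kappa+\xi\qquad\text{and}\qquad\frac{H(s,p)}n+s^2\kappa^2+\xi^2 .
\]
\end{itemize}
\end{theorem}

\section{Discussion}

The worst-cell error in the location model has four sources: the variation left after fixing $k$ coordinates, the estimation of a direction in each cylinder, the search for the coordinates, and the intercept. Theorem \ref{lower} shows that Theorem \ref{main} gives the right order for each of them.

These results concern statistical accuracy. The search over $J$, the norm $\|\cdot\|_{(s)}$ and Step 4 are combinatorial. If the smoothers only consider $|J|\le\bar k$, the proofs are unchanged and the minima run over $k\le\bar k$. For Corollary \ref{cor} one may take $\bar k=0$. The smoothers are then plain averages, and Steps 1--3 take polynomial time. The proof uses $\hat\eta$ only through $\|\hat\eta-\eta\|_\infty$, so an $\ell_1$-penalized fit can be substituted, with its own error in place of $\xi$.

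Several questions are left open. We have not treated adaptation to $s$ and $M$. The lower bound for general profiles assumes nearly uniform cell probabilities. Finally, parameters that depend on a dense sum such as $d^{-1/2}\sum_j(2u_j-1)$ have a slowly decaying profile, and our bounds say little about them. They call for a different structural assumption or an averaged loss.

\section{Appendix: Technical Lemmas and Proofs}

We use four standard facts.

\emph{Bernstein's inequality} \cite[Proposition 2.9]{Mas}. Let $X_1,\dots,X_N$ be independent and centred, with $E|X_i|^j\le j!\,vb^{j-2}/2$ for $j\ge2$. Their average exceeds $\sqrt{2vx/N}+bx/N$ in absolute value with probability at most $2e^{-x}$. If $Ee^{|X_i|/K}\le2$, one may take $v=2K^2$ and $b=K$, and the threshold is at most $B(x,N)$.

\emph{Chernoff's bound.} A binomial variable with mean $a$ is below $a/2$ with probability at most $e^{-a/8}$.

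\emph{Nets} \cite[Chapter 4]{Ver}. The unit sphere of $\mathbb R^j$ has a $1/4$-net of size at most $9^j$. The norm of a linear, bilinear or quadratic form is at most twice its maximum over such nets, with absolute values in the quadratic case.

\emph{Birg\'e's lemma} \cite[Corollary 2.18]{Mas}. Let $P_0,\dots,P_N$, $N\ge1$, satisfy $\mathrm{KL}(P_j,P_0)\le\frac12\log(N+1)$ for all $j$. For disjoint events $A_0,\dots,A_N$ we have $\min_jP_j(A_j)\le2e/(2e+1)<0.85$.

Note also that $H_k$ is nondecreasing, that $H_k\ge k\vee\log(ed)$, and that at most $e^{H_k}$ sets $J$ have $|J|\le k$.

\subsection{Proof of Proposition \ref{rigid}}

\begin{proof}
Fix $u$. Put $X=(N_u-EN_u)/(dh)$ and $W=e^{-X}/Ee^{-X}$. Jensen's inequality gives $Ee^{-X}\ge1$ and $Ee^{2X}\ge1$. Hence
\[
\operatorname{Var}(W)\le Ee^{-2X}-1\le2E\{\cosh(2X)-1\}\le2C_1\sum_{i\ge1}\Big(\frac4{dh^2}\Big)^i\le\chi^2 .
\]
The bias at $u$ equals
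\[
E[W\{m(U)-m(u)\}]=Em(U)-m(u)+E[(W-1)\{m(U)-Em(U)\}].
\]
The last term is at most $\chi\|m-Em(U)\|_\infty$ in absolute value. Take the maximum over $u$.
\end{proof}

\subsection{Proofs of Lemma \ref{three} and Theorem \ref{smooth}}

\begin{proof}[Proof of Lemma \ref{three}]
We may assume $q_k>0$. Let $f$ and $g$ depend on the coordinates in $J$ and $J'$ respectively. Put $F=f-g$, and let $u^*$ maximize $\|F\|$. Draw $W$ from the measure $\nu$ of (A2). For a set $I$, let $W^I$ be $W$ with its coordinates in $I$ replaced by those of $u^*$. Then
\[
f(W^J)=f(u^*),\quad g(W^{J'})=g(u^*),\quad f(W^{J'})=f(W^{J\cap J'}),\quad g(W^J)=g(W^{J\cap J'}),
\]
and therefore
\[
F(u^*)=F(W^J)+F(W^{J'})-F(W^{J\cap J'}).
\]
One of the three points thus always lies in $G$. So $P(W^I\in G)\ge1/3$ for some $I\in\{J,J',J\cap J'\}$. Since $\nu$ is a product, $W^I$ has the law $\nu(\cdot\mid\cC)$, where $\cC=\{u:u_I=u^*_I\}$. Hence $\nu(G)\ge\nu(\cC)/3$. The set $G$ is a disjoint union of cylinders of order $|J\cup J'|\le2k$, so $p_\ell(G)\ge\gamma\nu(G)\ge q_k/3$.
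\end{proof}

\begin{proof}[Proof of Theorem \ref{smooth}]
Let $J$, with $|J|=k$, attain $\omega_k(m)$. Put $r^2=(V+H_k)/(nq_k)$ and $n_0=\lfloor n/6\rfloor$. Each of the next three statements fails with probability at most $2e^{-8}/d$. Together they fail with probability less than $1/(100d)$.

(a) \emph{The class-$\ell$ counts of the $2^k$ cylinders on $J$ in the first block, and all $N_{II'}$ with $|I|,|I'|\le k$, are at least $n_0q_k/(6\Lambda)$.} There are at most $2e^{2H_k}$ such counts. By (A1), (A2) and Lemma \ref{three}, each is binomial with mean at least $n_0q_k/(3\Lambda)$, where for $N_{II'}$ we condition on the first block. For small $c$, Chernoff's bound gives failure probability at most $e^{-10H_k}$ for each count.

(b) \emph{In each cylinder on $J$, with first-block count $N$, the average of $Y_i-m(U_i)$ has norm at most $2B(V+10H_k,N)$.} Condition on all $(U_i,L_i)$ and apply Bernstein's inequality to the at most $2^ke^V$ choices of a cylinder and a $\lambda\in\cL_0$.

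(c) \emph{For all $I\ne I'$, the average of $\langle\lambda_{II'}(U_i),Y_i-m(U_i)\rangle$ over the observations defining $T_{II'}$ is at most $\tau_{|I|\vee|I'|}$ in absolute value.} Condition on the first block and on all $(U_i,L_i)$. Bernstein's inequality bounds the failure probability by $\sum_{j=1}^d2e^{2H_j-10H_j}\le2d(ed)^{-8}$.

Suppose that (a)--(c) hold, and put $e_J=\max_u\|f_J(u)-m(u)\|$. From (a), (b) and $q_k\le2^{-k}$,
\[
e_J\le\omega_k(m)+CKr,\qquad \tau_k\le CKr .
\]
From (c), $T_{JJ'}\le e_J+\tau_k+\tau_{|J'|}$ for all $J'$. Consequently
\[
\tau_{|\hat J|}\le\Gamma(\hat J)\le\Gamma(J)\le e_J+2\tau_k .
\]
This bounds $K(2^{|\hat J|}V/n)^{1/2}$. It also shows that $\tau_{k\vee|\hat J|}$ is finite, so $N_{J\hat J}\ge1$. If $\hat J\ne J$, the responses cancel in $T_{J\hat J}+T_{\hat JJ}$. What remains is an average of $\|f_J(U_i)-f_{\hat J}(U_i)\|$ over points of $G_{J\hat J}$. Hence
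\[
D_{J\hat J}/3\le T_{J\hat J}+T_{\hat JJ}\le\Gamma(J)+\Gamma(\hat J)\le2e_J+4\tau_k .
\]
In all cases, $\max_u\|\hat m(u)-m(u)\|\le7e_J+12\tau_k$.
\end{proof}

\subsection{Proofs of Proposition \ref{convex} and Theorem \ref{beta}}

\begin{proof}[Proof of Proposition \ref{convex}]
Suppose that $x=\hat\beta-\beta\ne0$, and put $N=|x|_2+|x|_1/\sqrt s$. Sort the entries of $x$ by decreasing magnitude and cut them into groups of $s$. The $\ell_2$ norm of each group after the first is at most $s^{-1/2}$ times the $\ell_1$ norm of the preceding group. So $x$ is a sum of $s$-sparse vectors whose $\ell_2$ norms add up to at most $N$. It follows that
\[
|x|_2^2/\Lambda\le x^\top\Sigma x\le N|\Sigma x|_{(s)},\qquad |(\hat\Sigma-\Sigma)x|_{(s)}\le tN .
\]
Let $r=|\hat\Sigma\beta-\hat\delta|_{(s)}\le t(1+|\beta|_2)$. Then
\[
|\hat\Sigma\hat\beta-\hat\delta|_{(s)}\ge\frac{|x|_2^2}{\Lambda N}-tN-r,\qquad
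|\hat\beta|_1\ge|\beta|_1+|x|_1-2\sqrt s\,|x|_2 .
\]
Comparing the objective at $\hat\beta$ and $\beta$, and using $5\Lambda t\le1/4$, gives
\[
\tfrac34N-3|x|_2+5|x|_2^2/N\le10\Lambda r .
\]
Since $N/2+5|x|_2^2/N\ge\sqrt{10}\,|x|_2\ge3|x|_2$, we obtain $|x|_2\le N\le40\Lambda r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{beta}]
Taking a net on each support, or pair of supports, gives a set $\cL_0$ of size at most $\{\binom ps9^s\}^2\le e^{7H(s,p)}$ for either norm. A Gaussian variable with variance at most $\Lambda$ satisfies \eqref{subexp} after centring, with $K=C_0\Lambda$. So does a product of two such variables with means in $[-1,1]$ \cite[Section 2.7]{Ver}.

Apply Theorem \ref{smooth} to the two means, with the $k$ that attains $\epsilon$. This gives (i) and (ii) for them. Now condition on blocks 1 and 2, on the event that these bounds hold. The error $b(u)=\mu_1(u)-\hat\mu_1(u)$ has $|b(u)|_{(s)}\le C\epsilon\le1$. The matrix response therefore satisfies \eqref{subexp}. Its conditional mean is $m=\Sigma+bb^\top$, where $\|b(u)b(u)^\top\|_{(s)}\le C\epsilon^2$. Thus $\omega_k(m)\le\omega_k+C\epsilon^2$, and Theorem \ref{smooth} gives (i) and (ii) for $\hat\Sigma$.

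On $\cU$ we have $|\beta(u)|_2\ge\Delta(u)/\sqrt\Lambda\ge\Lambda^{-3/2}$. So (iii) follows from (i) and Proposition \ref{convex}.
\end{proof}

\subsection{Proof of Theorem \ref{eta}}

\begin{proof}
Write $\|g\|_*^2=E[\sigma'(\eta(U))g(U)^2]$, $b=\sqrt{M/\phi}$ and $H=H(M,d)$. Then $\|g\|_\infty\le b\|g\|_*$ on $\cG_{2M}$, and $\xi=b\sqrt{H/n}$. Define
\[
S(g)=\frac1n\sum_i\{\sigma(\eta(U_i))-I(L_i=1)\}g(U_i),\qquad
W(g)=\frac1n\sum_i\sigma'(\eta(U_i))g(U_i)^2 .
\]
Let $\|g\|_*=1$. The terms of $S(g)$ have mean 0 and variance 1, and are bounded by $b$. The terms of $W(g)$ have mean 1 and lie in $[0,b^2]$, so their variance is at most $b^2$.

The cone $\cG_{2M}$ is a union of at most $\binom dM^2\le e^{2H}$ linear spaces of dimension at most $2M+1$. Nets of their $\|\cdot\|_*$-spheres have at most $e^{9H}$ points in total. Apply Bernstein's inequality with $x=16H$ at each point, and use $\xi\le c$. Outside an event of probability $4e^{-7H}\le1/(100d)$,
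\[
|S(g)|\le C_3\sqrt{H/n}\,\|g\|_*,\qquad W(g)\ge\|g\|_*^2/2\qquad(g\in\cG_{2M}),
\]
where $C_3$ is absolute.

We have $\sigma'(x+y)\ge e^{-|y|}\sigma'(x)$. For $g\in\cG_{2M}$ with $\|g\|_\infty\le1$, Taylor's formula therefore gives
\[
L_n(\eta+g)-L_n(\eta)\ge S(g)+\frac{W(g)}{2e}\ge\|g\|_*\Big\{\frac{\|g\|_*}{4e}-C_3\sqrt{H/n}\Big\}.
\]
Put $r=8eC_3\sqrt{H/n}$, so that $br=8eC_3\xi\le1$. The difference is positive when $\|g\|_*=r$. By convexity along rays, it is positive for all $g\in\cG_{2M}$ with $\|g\|_*\ge r$. The elements of $\cG_M$ within distance $r$ of $\eta$ form a compact set. Hence a minimizer exists, and every minimizer satisfies $\|\hat\eta-\eta\|_\infty\le br$.
\end{proof}

\subsection{Proofs of Theorem \ref{main} and Corollary \ref{cor}}

We first give a deterministic bound in one cell and omit $u$ from the notation. Let $\Phi$ be the standard normal distribution function. For a unit vector $a$, put $m_\ell=a^\top\mu_\ell$, $v=a^\top\Sigma a$ and $D=(m_1-m_2)/\sqrt v$. The Cauchy--Schwarz inequality gives $D\le\Delta$.

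\begin{lemma}\label{risk}
Assume (A1), $\Delta\ge1/\Lambda$ and $D\ge(1-\alpha)\Delta$. Suppose that $\hat m_1,\hat m_2,\hat v$ are within $z$ of $m_1,m_2,v$, that $|\hat\eta-\eta|\le y$, and that $\alpha+z+y\le c$. Then the rule \eqref{rule} has $\cE\le C(\alpha+z^2+y^2)$. Each of its class-wise error probabilities differs from that of the Bayes rule by at most $C\{\rho(\alpha+z)+y\}$.
\end{lemma}

\begin{proof}
Both $v$ and $m_1-m_2$ are bounded below, so $\hat m_1>\hat m_2$. The two error probabilities of the rule are $\Phi(-D/2\mp\hat t)$, where
\[
\hat t=\frac{m_1+m_2-\hat m_1-\hat m_2}{2\sqrt v}+\frac{\hat\eta}D\cdot\frac{\hat v}v\cdot\frac{m_1-m_2}{\hat m_1-\hat m_2}.
\]
Those of the Bayes rule are $\Phi(-\Delta/2\mp t^*)$, with $t^*=\eta/\Delta$. The formula for $\hat t$ yields
\begin{equation}\label{that}
|\hat t-\eta/D|\le C\{z(1+|\eta|/D)+y\}.
\end{equation}

\emph{Class-wise errors.} Let $x=\Delta/2+|t^*|\ge1/(2\Lambda)$. By \eqref{that}, corresponding arguments of $\Phi$ differ by at most $\iota=C\{(\alpha+z)x+y\}$, and $\iota\le x/6$ for small $c$. If $\Delta/4\le|t^*|\le\Delta$, then $x\le3\Delta/2$ and $|\eta|\ge\Delta^2/4$. So $x\le3\rho$, and the claim follows because $\Phi$ is Lipschitz. Otherwise both Bayes arguments have absolute value at least $x/3$. The probabilities then differ by at most $\iota\,\Phi'(x/6)\le C(\alpha+z+y)$.

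\emph{Excess error.} Put $F(b,t)=\sigma(\eta)\Phi(-b/2-t)+\sigma(-\eta)\Phi(-b/2+t)$, so that $\cE=F(D,\hat t)-F(\Delta,\eta/\Delta)$. For $b>0$,
\[
g(b):=\sigma(\eta)\Phi'(b/2+\eta/b)=\sigma(-\eta)\Phi'(b/2-\eta/b)\le\Phi'(b/2+|\eta|/b).
\]
The function $b\mapsto F(b,\eta/b)$ has derivative $-g(b)$. Since $D\ge\Delta/2$,
\[
F(D,\eta/D)-F(\Delta,\eta/\Delta)\le\alpha\Delta\,\Phi'(\Delta/4)\le C\alpha .
\]
Now let $x=D/2+|\eta|/D$. Direct differentiation gives
\[
|\partial_tF(D,\eta/D+r)|=g(D)e^{-r^2/2-r\eta/D}\,|e^{rD/2}-e^{-rD/2}|\le2x|r|\,\Phi'(x)e^{x|r|}.
\]
By \eqref{that}, $|\hat t-\eta/D|\le C(z+y)(1+x)\le(1+x)/4$. Integrating in $r$,
\[
F(D,\hat t)-F(D,\eta/D)\le C(z+y)^2x(1+x)^2e^{-x^2/4+x/4}\le C(z+y)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Both losses are at most 1, so we may assume that $\epsilon$ and $\xi$ are below a small constant. Condition on blocks 1--4, on the event of Theorem \ref{beta}.

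\emph{Direction.} Fix $u\in\cU$, and let $\tilde\beta$ be $\hat\beta$ truncated to its $s$ largest entries. As $\beta$ is $s$-sparse, $|\tilde\beta-\beta|_2\le2|\hat\beta-\beta|_2\le C\epsilon|\beta|_2$. In the inner product defined by $\Sigma(u)$, the angle between $\tilde\beta$ and $\beta$ is therefore acute, with sine at most $C\epsilon$. Its cosine is $D/\Delta$ for $a=a(u)$. So $D\ge(1-C\epsilon^2)\Delta$.

\emph{Number of directions.} Let $k$ attain $\zeta$, so that $nq_k\zeta^2\ge H_k+\log(1/q_k)\ge1$. Using this $k$ in the definition of $\epsilon$,
\[
\epsilon^2\le\zeta^2+H(s,p)/(nq_k)\le2H(s,p)\zeta^2 .
\]
By Theorem \ref{beta}(ii), each set selected in Step 1 has $2^{|\hat J|}\le Cn\zeta^2$. The vector $a(u)$ depends only on the coordinates in these three sets. Hence, in Step 3,
\[
V=1+\log|\cA|\le1+3\log(1/q_k)+3\log(Cnq_k\zeta^2)\le Cnq_k\zeta^2 .
\]

\emph{Threshold.} Apply Theorem \ref{smooth} with this $k$ to the three smoothers of Step 3. Here $\cL_0=\cL$ consists of the $2|\cA|$ signed basis vectors, and \eqref{subexp} holds as in the proof of Theorem \ref{beta}. Since $\cA\subset\mathbb S$, the first two conditional means have $\omega_k(m)\le\omega_k$. The third is within $C\epsilon^2$ of $(a^\top\Sigma(u)a)_{a\in\cA}$, and so has $\omega_k(m)\le\omega_k+C\epsilon^2$. Outside an event of probability $3/(100d)$, the errors of $\hat m_1(u)$, $\hat m_2(u)$ and $\hat v(u)$ are thus at most $z=C(\zeta+\epsilon^2)$ for all $u$.

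Finally, intersect with the event of Theorem \ref{eta}. The total failure probability is at most $7/(100d)$. Apply Lemma \ref{risk} with $\alpha=C\epsilon^2$ and $y=C\xi$, and note that $z\le C\epsilon$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By Proposition \ref{rigid}, each entry of $\mu_1$, $\mu_2$ and $\Sigma+\mu_1\mu_1^\top$ oscillates by at most $4\kappa(h)$. By (b), each entry of $\Sigma$ oscillates by at most $C\kappa(h)$. Since $|a|_1\le\sqrt s$ on $\mathbb S$, we get $\omega_0\le Cs\kappa(h)$.

Let $g\in\cG_{2M}$ have slope vector $b$. By (b),
\[
\|g\|_\infty\le|Eg(U)|+\sqrt{2M}\,|b|_2\le C\{M\,Eg(U)^2\}^{1/2}.
\]
By (c), $\sigma'(\eta(u))\ge ce^{-M}$. So (A3) holds with $\phi=ce^{-M}$.

Apply Theorem \ref{main}, and bound $\epsilon$ and $\zeta$ by their values at $k=0$. We may assume $\omega_0\le1$ and $H_0\le n$, since otherwise the claims are trivial. The terms involving $H_0=\log(ed)$ are absorbed in the intercept terms, because $\rho(u)\le C\sqrt M$ and $\log(ed)\le M\log(ed/M)$.
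\end{proof}

\subsection{Proof of Theorem \ref{lower}}

\begin{proof}
\emph{Upper bounds.} In both classes $\rho\le1+\Lambda$. Write $\bar u_j=2u_j-1$. Expanding $g\in\cG_{2M}$ in the orthonormal functions $1,\bar u_1,\dots,\bar u_d$ gives
\begin{equation}\label{unif}
\|g\|_\infty^2\le3M\,2^{-d}\sum_ug(u)^2 .
\end{equation}
In $\Theta(w)$ we have $P(U=u)\sigma'(\eta(u))\ge\frac12\min_\ell\pi_\ell p_\ell(u)\ge2^{-d}/(2\Lambda^2)$. So (A3) holds with $\phi=1/(6\Lambda^2)$. Also (A2) holds with $q_k=2^{-k}/\Lambda$ for $k\ge1$, and then $\log(1/q_k)\le CH_k$. In $\Theta_0(\kappa,\phi)$, use $k=0$, $\omega_0\le s\kappa$ and $H_0/n\le\xi^2$. Theorem \ref{main} now gives all four upper bounds.

\emph{Reduction.} Call a family of at least two models \emph{$r$-separated} for a loss if, for every fixed rule, the losses under any two of the models add up to at least $r$. The events that the trained rule has loss below $r/2$ under the respective models are then disjoint. If the laws of the sample satisfy the condition of Birg\'e's lemma, then under some model the loss is at least $r/2$ with probability at least $0.15$.

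With $f_\ell$ the density of $Z$ in class $\ell$ and cell $u$, we have
\begin{equation}\label{excess}
\cE_u=\int_{\{\text{rule}\,\ne\,\text{Bayes rule}\}}|\sigma(\eta(u))f_1-\sigma(-\eta(u))f_2| .
\end{equation}
For two models, the sum of the excess errors is therefore at least the integral of the smaller integrand over the set where the two Bayes rules differ.

For $1\le j\le m$, consider the vectors of $\{-1,0,1\}^m$ with exactly $j$ nonzero entries. Let $\cX(j,m)$ be a maximal set of them, any two of which differ in more than $j/20$ entries. The usual Varshamov--Gilbert count gives
\[
|\cX(j,m)|\ge(2m/j)^j\big/(40em/j)^{j/20},\qquad\text{so}\qquad\log|\cX(j,m)|\ge0.4H(j,m).
\]
We build three families, each with $\pi_1=\pi_2=1/2$ and an amplitude $0<\alpha\le c$.

\head{Family A: the direction}
Let $U$ be uniform and independent of $L$, and let $\Sigma=I$. Fix a cylinder $\cC$ of order $k\ge0$. For $x\in\cX(s-1,p-1)$, put $\mu_1=-\mu_2=\delta/2$ with
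\[
\delta(u)=e_1+\alpha I(u\in\cC)\,(0,x^\top)^\top/\sqrt{s-1}.
\]
Here $\eta=0$ and the two losses coincide. In a cell of $\cC$, two of these vectors $\delta,\delta'$ form an angle $\theta\in[c\alpha,\pi/2]$. The integrand in \eqref{excess} is the standard normal density times $e^{-|\delta|_2^2/8}|\sinh(\delta^\top z/2)|\ge c|\delta^\top z|$. The Bayes rules differ on a double wedge of angle $\theta$. Take the points of its middle third whose projection on the span of $\delta,\delta'$ has length at least 1. They have Gaussian measure at least $c\theta$, and there $|\delta^\top z|\wedge|\delta'^\top z|\ge\sin(\theta/3)$. So the family is $c\alpha^2$-separated.

The divergence per observation is $2^{-k}|\delta-\delta'|_2^2/8\le2^{-k}\alpha^2/2$. Since $H(s-1,p-1)\ge H(s,p)/2$, Birg\'e's lemma applies when
\[
\alpha^2\le c\,2^kH(s,p)/n .
\]

\head{Family B: the cylinder}
Let $\Delta_0\ge4$ and $\alpha\le c/\Delta_0$. Let $U$ be uniform and $\eta(u)=\Delta_0^2\bar u_1/2$. Let $b$ be a unit vector with $s$ entries equal to $s^{-1/2}$, and put
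\[
\mu_1=-\mu_2=\Delta_0b/2,\qquad\Sigma(u)=I+\alpha I(u\in\cC)bb^\top .
\]
The set $\cC$ ranges over the $2^k\binom dk$ cylinders of order $k\ge1$, and it is empty in the reference model $P_0$. For any two of these models there is a cell where the variance $v$ of $b^\top Z$ equals 1 in one and $1+\alpha$ in the other. In that cell,
\[
R_u=\tfrac12\Phi\{-\Delta_0(v^{1/2}+v^{-1/2})/2\}+\tfrac12\Phi\{\Delta_0(v^{1/2}-v^{-1/2})/2\}.
\]
On $[1,1+\alpha]$, the derivative of this expression in $v$ is $\Delta_0\{\Phi'(0)/4+O(\Delta_0\alpha)\}$. For small $c$ it is at least $0.099\Delta_0$. On the other hand, $\mathrm{KL}\{N(0,1+\alpha),N(0,1)\}\le\alpha^2/4$. By Pinsker's inequality, the values of $\hat R_u$ for a fixed rule differ by at most $\alpha/\sqrt8\le0.089\Delta_0\alpha$. So the family is $(\Delta_0\alpha/100)$-separated for $\max_u|\hat R_u-R_u|$.

Now take $\Delta_0=4$. The two Bayes rules compare $b^\top z$ with bounded thresholds that are $2\alpha$ apart. The coordinates orthogonal to $b$ have the same law in both models and integrate out of \eqref{excess}. On the middle third of the interval between the thresholds, both remaining integrands are at least $c\alpha$. So the family is $c\alpha^2$-separated for $\max_u\cE_u$.

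The divergence from $P_0$ is at most $2^{-k}\alpha^2/4$ per observation, and $\log\{2^k\binom dk\}\ge cH_k$. Birg\'e's lemma applies when
\[
\alpha^2\le c\,2^kH_k/n .
\]

\head{Family C: the intercept}
Let $\Sigma=I$, $\mu_1=-\mu_2=2e_1$ and $0<\vartheta\le1/2$. Let $P(U=u)$ equal $2^{1-d}\vartheta$ if $u_2\ne u_3$, and $2^{1-d}(1-\vartheta)$ otherwise. For $x=(x_4,\dots,x_d)\in\cX(M-3,d-3)$, put
\[
\eta_x(u)=8\bar u_1+\frac{\log(1/\vartheta)}2(\bar u_2+\bar u_3)+\frac\alpha{M-3}\sum_{j\ge4}x_j\bar u_j .
\]
Flipping all coordinates preserves the law of $U$ and changes the sign of $\eta_x$, so $\pi_1=1/2$. For every $u$, and every $y$ between $\eta_x(u)$ and $\eta_{x'}(u)$, the product $P(U=u)\sigma'(y)$ lies between two absolute multiples of $\vartheta2^{-d}$. By \eqref{unif}, (A3) thus holds with $\phi=c_1\vartheta$ for an absolute constant $c_1$. By Taylor's formula, the divergence per observation is at most
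\[
C\vartheta\,2^{-d}\sum_u\{\eta_x(u)-\eta_{x'}(u)\}^2\le C\vartheta\alpha^2/M .
\]
Since $H(M-3,d-3)\ge H(M,d)/4$, Birg\'e's lemma applies when
\[
\alpha^2\le c\,MH(M,d)/(n\vartheta).
\]

Given $x\ne x'$, choose a cell with $u_1=1$, $u_2\ne u_3$ and $\bar u_j(x_j-x'_j)\ge0$ for all $j\ge4$. The two intercepts there lie in $[7,9]$ and differ by at least $\alpha/20$. A fixed rule has the same $\hat R_u$ in both models, whereas
\[
\frac{dR_u}{d\eta}=\tfrac18\Phi'(2-\eta/4)(1-e^{-\eta})\ge c\qquad(7\le\eta\le9).
\]
So the family is $c\alpha$-separated for $\max_u|\hat R_u-R_u|$. The Bayes thresholds are at least $\alpha/80$ apart. As in Family B, the family is therefore $c\alpha^2$-separated for $\max_u\cE_u$.

\head{Part (i)}
Take $\vartheta=1/2$. In all three families $U$ is uniform and $|\eta|\le10$, so $p_\ell(u)\ge e^{-10}2^{-d}$. Family C lies in $\Theta(w)$ and gives the terms in $\bar\xi$. Families A and B have $\omega_j\le\alpha$ for $j<k$ and $\omega_j=0$ for $j\ge k$. They lie in $\Theta(w)$ whenever $\alpha\le w_{k-1}$, where $w_{-1}=\infty$.

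For a positive sequence $(y_j)$, let $k$ be the first index with $w_k\le y_k$. Comparing the indices $k$ and $k-1$ shows that
\[
\min_j(w_j^2+y_j^2)\le2(w_{k-1}\wedge y_k)^2 .
\]
Take $\alpha=c(1\wedge w_{k-1}\wedge y_k)$. With $y_j^2=2^jH(s,p)/n$, Family A bounds both losses below by a multiple of $1\wedge r_A$, where $r_A=\min_j\{w_j^2+2^jH(s,p)/n\}$. With $y_j^2=2^jH_j/n$, Family B gives multiples of $1\wedge\bar\zeta$ and $1\wedge\bar\zeta^2$, provided that $k\ge1$. If $k=0$, then $\bar\zeta^2\le2\bar\xi^2$ and Family C gives the same bounds. Finally, $\bar\epsilon^2\le r_A+\bar\zeta^2$, as is seen by using the smaller of the two minimizing indices. This proves (i).

\head{Part (ii)}
Families A and B satisfy (A3) with an absolute constant, and hence with the given $\phi$. Family A with $k=0$ has constant parameters and gives the term $H(s,p)/n$. In Family B, take $k=d$ and $\alpha=c(1\wedge s\kappa)$. The entries of $\Sigma$ oscillate by at most $\alpha/s\le\kappa$, and Birg\'e's lemma applies because $n\le2^d$. This gives the terms in $s\kappa$. Family C with $\vartheta=\phi/c_1$ gives the terms in $\xi$.
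\end{proof}

Family B also shows that the factor $\rho(u)$ is needed. Fix a large $\Delta_0$, so that $\rho(u)$ is of order $\Delta_0$. Fix $p$, $s$, $M\ge\Delta_0^2/2$ and $\alpha=s\kappa\le c/\Delta_0$. Take $k=d$ and let $n=2^d\to\infty$. The terms of Corollary \ref{cor} that involve $n$ then vanish. Yet for every classifier, under some model of the family, $\max_u|\hat R_u-R_u|\ge\Delta_0s\kappa/200$ with probability at least $0.15$.

\end{document}
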